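# An exact quasi-polynomial algorithm for network flows with arbitrary monotone kilter curves

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium flow; Out-of-kilter; Imperfectly transferable utility; Scaling.

**Abstract.** The optimality conditions for minimum cost flows compare the two end potentials of each arc with a line of slope one. We replace this line by an arbitrary nondecreasing curve, unbounded in both coordinates, that is known only through evaluations in both directions. For a network with $n$ nodes, $m\ge n$ arcs, and rational bounds and supplies, we give a deterministic algorithm that solves the resulting equilibrium flow problem exactly in $m^{O(\log m\log n)}$ steps. This bound does not depend on the numerical data, the curves, or an accuracy parameter. As a consequence, the exact minimum equilibrium prices of a Demange–Gale market with $n$ participants are found with $n^{O(\log^2 n)}$ evaluations of the utilities and their inverses, provided each utility is a decreasing bijection of the price. To our knowledge, no subexponential bound was known for either problem in this model. We do not obtain a polynomial bound.

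## 1. Introduction

The out-of-kilter method of Fulkerson [1] and Minty [2] treats optimality as a geometrical condition: the flow and the potentials of each arc must lie on a prescribed diagram. Ghiyasvand [3] combined this view with the scaling method of Shigeno et al. [4]. His algorithm relaxes the diagrams by $\delta$ and halves $\delta$ in each phase. Its number of operations does not depend on the costs, and the algorithms of Tardos [5] and Orlin [6] do not depend on the arc bounds either.

The geometrical condition does not need additive costs. On an arc $i\to j$, it asks only whether $\pi_j$ is below, equal to, or above $g(\pi_i)$, where $g(s)=s-c_{ij}$. Allowing any increasing $g$ gives the equilibrium flow problem of Galichon et al. [7]. It covers transport under proportional or nonlinear taxes, as well as the matching markets of Demange and Gale [8], in which utility is not linear in money. In general this problem comes with no objective function. The shortest-path step of [3] also breaks down, because a cycle can be tight at one level of the potentials and slack at another.

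Three kinds of algorithms are available.

- For matching markets with general utilities, Alaei et al. [9] give an exact inductive construction, which takes exponential time.
- For markets whose frictions are piecewise linear and listed piece by piece, polynomial algorithms are reported by Dütting et al. [10] and Balkanski et al. [11]. They use the slopes of the pieces.
- Recent algorithms [12,13] approximate fixed points of $\ell_1$-nonexpansive maps in time polynomial in the dimension and $\log(1/\varepsilon)$. Flow conservation gives our problem a related structure. However, a bound in terms of $\varepsilon$ does not give an exact solution here, since different candidate solutions can be arbitrarily close.

We show that an exact solution can be found in $m^{O(\log m\log n)}$ steps (Theorem 3.10). The potentials are used only in curve evaluations and comparisons. We do not improve the bounds for additive costs or those of [10,11].

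Section 2 defines the problem and proves the basic lemmas. Section 3 presents the algorithm, its running time, and two applications. Section 4 concludes.

### 1.1. Contribution of this paper

The algorithm alternates two reductions.

Procedure 1 reduces the number of nodes when the arc bounds are polynomial. Like [3,4], it halves a relaxation parameter in each phase. Our phases alternately lower and raise potentials, and conservation implies that a phase moves at most $2n/3$ nodes. A phase is therefore a smaller instance of the same problem. The composition of the phases is a monotone map, and we invert it exactly to give one node a prescribed potential.

Procedure 2 replaces the largest bound $U$ by about $\sqrt U$. It uses solutions of a rounded network to build a model in which only small changes of flow matter. Either the solution of the model is correct, or an arc is ruled out near the true solution.

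Several ingredients have precedents. Growing the set of moving nodes follows Chandrasekaran [14]. Making decisions at an unknown parameter value is the idea of parametric search [15], and measuring progress by excluded arcs goes back to [5]. Fan and Kim [16] also use a partly exact model of a nonlinear flow system, for the ARRIVAL problem.

## 2. Preliminaries

### 2.1. Notations and definitions

Let $D=(N,A)$ be a connected directed graph without loops. Parallel arcs are allowed. Each arc has finite bounds $l_a\le u_a$, and the nodes have supplies $b_i$ that sum to zero. Put $U=\max_a\max(1,|l_a|,|u_a|)$.

A *flow* is a vector $x$ with $l\le x\le u$. Arc $a$ is *free* if $l_a<x_a<u_a$. The *excess* of node $i$ is

$$e_x(i)=\sum_{a\text{ leaves }i}x_a-\sum_{a\text{ enters }i}x_a-b_i,$$

and $e_x(W)=\sum_{i\in W}e_x(i)$. A flow is *feasible* if all excesses vanish. A network is *integral* if $l,u,b$ are integral. A *cut* is the set of arcs between a nonempty proper subset of $N$ and its complement. For vectors, $<$ means strict inequality in every coordinate.

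An *increasing map* is an increasing bijection of $\mathbb R$. A *track* is a vector function $\lambda\mapsto q(\lambda)$ whose coordinates are increasing maps. To *clip* a number to an interval is to replace it by the nearest point of the interval.

### 2.2. The equilibrium flow problem

Each arc $a=i\to j$ has a *curve* $C_a\subset\mathbb R^2$. This is the graph of a nondecreasing function on $\mathbb R$, unbounded above and below, with its jumps filled by vertical segments. A flow $x$ and a potential $\pi\in\mathbb R^N$ are *in kilter* if, on every arc,

$$\begin{aligned}x_a<u_a&\ \Rightarrow\ \pi_j\ge t\ \text{ for some }(\pi_i,t)\in C_a,\\ x_a>l_a&\ \Rightarrow\ \pi_j\le t\ \text{ for some }(\pi_i,t)\in C_a.\end{aligned}\tag{1}$$

If $x$ is also feasible, we call the pair, and the potential $\pi$, *optimal*. **The problem is to find an optimal pair with $\pi_r=\theta$, for a given root $r$ and value $\theta$.**

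An *evaluation* of a curve takes either coordinate and returns a point of the curve having that coordinate. A *step* is an evaluation, a comparison, or an arithmetic operation.

The network is *strict* if each $C_a$ is the graph of an increasing map $g_a$. Then (1) says that $x_a=u_a$ if $g_a(\pi_i)>\pi_j$, and $x_a=l_a$ if $g_a(\pi_i)<\pi_j$. The arc is *tight* if $g_a(\pi_i)=\pi_j$. The case $g_a(s)=s-c_a$ is the minimum cost-flow problem.

In a strict network, the potentials that make all arcs of a spanning tree tight form a track, called its *tree track*. The rest of this subsection concerns strict networks.

Let $\mu_\pi(W)$ be the least value of $e_x(W)$ over the flows in kilter with $\pi$. It is a signed sum of arc bounds and supplies.

**Theorem 2.1** (Hoffman [17])**.** Let $\delta\ge0$. Some flow in kilter with $\pi$ has $e_x(i)\le\delta$ for all $i$ if and only if $\mu_\pi(W)\le\delta|W|$ for all $W\subseteq N$. ■

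A maximum flow computation finds either such a flow or a minimal set maximizing $\mu_\pi(W)-\delta|W|$. Taking $\delta=0$ gives a test for optimality. In an integral network, the test yields an integral flow, and it shows that

$$\pi\text{ is optimal if some flow in kilter with it has }e_x(W)<1\text{ for all }W.\tag{2}$$

**Lemma 2.2.** Let $(x,\pi)$ and $(x',\pi')$ be in kilter. Suppose $\pi_i\ge\pi'_i$ on $W$ and $\pi_i\le\pi'_i$ outside $W$, with strict inequality throughout at least one of the two sides. Then $x_a\ge x'_a$ on arcs leaving $W$, and $x_a\le x'_a$ on arcs entering $W$. Equality on such an arc is possible only at one of its bounds.

**Proof.** For a leaving arc, $g_a(\pi_i)-\pi_j>g_a(\pi'_i)-\pi'_j$. Either the left side is positive and $x_a=u_a$, or the right side is negative and $x'_a=l_a$. Entering arcs are symmetric. ■

**Lemma 2.3.** If a feasible flow exists, then the problem has a solution for every $r$ and $\theta$.

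**Proof.** Fix a large $\rho$. Consider pairs $(x,\pi)$ with $\pi_r=\theta$ and $|\pi_i|\le\rho$. Map such a pair to all $(x',\pi')$ where $x'$ is in kilter with $\pi$ and, for $i\ne r$, $\pi'_i$ is $\pi_i-e_x(i)$ clipped to $[-\rho,\rho]$. Kakutani's theorem gives a fixed point. At this point, for $i\neq r$, negative excess implies $\pi_i=\rho$ and positive excess implies $\pi_i=-\rho$.

Suppose $x$ is not feasible, and decompose its difference from a feasible flow. We get a path from a node $i$ of negative excess to a node $j$ of positive excess. Its forward arcs have $x_a<u_a$ and its backward arcs have $x_a>l_a$. Hence $\pi_j\ge f(\pi_i)$, where $f$ is one of finitely many compositions of the maps $g_a^{\pm1}$. But $(\pi_i,\pi_j)$ is $(\rho,\theta)$, $(\theta,-\rho)$, or $(\rho,-\rho)$. This is impossible for large $\rho$. ■

A feasible network is *nondegenerate* if every feasible flow has a free arc in every cut.

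**Lemma 2.4.**

(a) If $(x,\pi)$ is optimal and $x$ has a free arc in every cut, then every other optimal potential is $>\pi$ or $<\pi$.

(b) The optimal potentials of a nondegenerate network form a track. At each of them, the tight arcs connect $N$.

**Proof.** Let $(x',\pi')$ be optimal. If $\{i:\pi'_i>\pi_i\}$ or $\{i:\pi'_i<\pi_i\}$ were nonempty and proper, Lemma 2.2 would give $x$ and $x'$ different net flows across its cut. This proves (a). Part (b) follows from (a), Lemma 2.3, and the fact that free arcs are tight. ■

**Lemma 2.5.** A feasible integral network can be replaced by a nondegenerate integral network with the same graph and maps and with bounds $O(mnU)$. Every optimal potential of the new network is optimal for the old one.

**Proof.** Put $\omega=(m+1)n$ and use the bounds $\omega l_a-n$ and $\omega u_a+n$. Multiply the supplies by $\omega$. Then subtract $n-1$ at one node and add $1$ at every other node.

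The extra supplies can be routed along a spanning tree, so the network is feasible. All bounds are multiples of $n$, while the supply of $W$ is congruent to $|W|$ modulo $n$. Hence the network is nondegenerate. If $\pi$ is optimal for it, the old network satisfies $\omega\mu_\pi(W)\le mn+n-1<\omega$. By integrality, $\mu_\pi(W)\le0$. ■

Subtracting an integral feasible flow makes $b=0$ and $l\le0\le u$. We call this *centering*. It at most doubles $U$ and preserves optimal potentials and nondegeneracy.

### 2.3. Removing flat parts of curves

Call $Z\subseteq\mathbb R^2$ a *relation* if it projects onto both axes and is closed under coordinatewise minimum and maximum. Every curve is a relation, and relations are evaluated in the same way as curves.

**Lemma 2.6.** Given relations $Z_a$, one can answer any adaptive sequence of $T$ queries for values $h_a(s)$ or $h_a^{-1}(t)$ so that, at every moment:

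(a) the answers agree with some increasing maps $h_a$;

(b) a nondecreasing function $\psi$ is maintained on the numbers seen so far, with $(\psi(s),\psi(h_a(s)))\in Z_a$ for every answered pair.

Each query takes at most one evaluation and $O(\log T)$ further steps. Finitely many values of $\psi$ and $h_a$ satisfying (a) and (b) may be prescribed in advance, and they count toward $T$.

**Proof.** Keep the values in balanced search trees. Consider a new query $h_a(s)$. If $\psi(s)$ is undefined, copy the value of a neighboring number. Let $(s^-,t^-)$ and $(s^+,t^+)$ be the nearest recorded pairs of $h_a$ on the two sides of $s$. A missing neighbor imposes no condition below.

Evaluate $Z_a$ to get $(\psi(s),w)$, and clip $w$ to $[\psi(t^-),\psi(t^+)]$. The pair stays in $Z_a$, by closure under minimum and maximum. Choose a new number $t\in(t^-,t^+)$ in a gap between recorded numbers where setting $\psi(t)=w$ keeps $\psi$ nondecreasing. Answer $h_a(s)=t$. Inverse queries are symmetric. Linear interpolation of the recorded pairs proves (a). ■

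Thus an algorithm that is correct within $T$ steps for all increasing maps can be run on these answers. Every finite part of the run is a run on some fixed increasing maps, so the same guarantee holds.

## 3. The algorithm

### 3.1. The framework of the algorithm

Algorithm 1 takes a strict, integral, feasible network and returns an optimal potential with $\pi_r=\theta$. Put $M=m+6n$ for the original input, and keep $M$ fixed during the recursion. Every network that occurs will have at most $M$ arcs. The threshold $U_0=M^{O(1)}$ is chosen in Section 3.4.

```
Begin
  If n ≤ 5 then
     apply Lemma 2.5, test the point with π_r = θ of every
     tree track, and return an optimal one;
  Else if U ≤ U_0 then Procedure 1;
  Else Procedure 2;
End.
```

**Algorithm 1.** The framework of the algorithm.

The first case is correct by Lemma 2.4(b) and takes $M^{O(1)}$ steps. The procedures call Algorithm 1 on derived networks, whose maps they evaluate on demand.

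### 3.2. The method of Procedure 1

Center the network. Let $L$ be the least integer with $2^L/(2n+1)\ge mU$, and put

$$\delta_s=\frac{2^{L-s}}{2n+1},\qquad s=0,\dots,L.$$

Then $L=O(\log M)$, and $k\delta_s$ is not an integer for $1\le k\le n$. Let $\delta$ be one of these numbers.

**Lemma 3.1.** In the setting of Lemma 2.2 with $W\neq\emptyset$, it is impossible that $e_x(i)\le\delta\le e_{x'}(i)$ for all $i\in W$.

**Proof.** Lemma 2.2 gives $e_x(W)\ge e_{x'}(W)$, so both would equal $\delta|W|$. Every arc leaving or entering $W$ would then be at a bound, and $\delta|W|$ would be an integer. ■

For $S\subseteq N$ and a potential $q$, let $G_S(q)$ be a potential $p\le q$ that is in kilter with a flow $x$ such that

$$e_x(i)\le\delta\ \text{ for }i\in S,\qquad p_i<q_i\ \Rightarrow\ i\in S\text{ and }e_x(i)=\delta.\tag{3}$$

A node *moves* if $p_i<q_i$. Write $G=G_N$.

**Lemma 3.2.**

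(a) $G_S(q)$ exists and is unique. It equals $G(q)$ if $S$ contains all nodes moved by $G$.

(b) If $S'\subseteq S$ and $q\le q'$, then $G_S(q)\le G_{S'}(q')$. The inequality is strict if $q<q'$.

(c) Each component of the tight arcs at $G_S(q)$ contains a node that does not move.

(d) If $q$ is a track, so is $\lambda\mapsto G_S(q(\lambda))$. If $q$ can be evaluated in both directions, then the point with a given parameter or a given coordinate is found by solving one network with $|S|+1$ nodes.

**Proof.** Let $p,p'$ satisfy (3) for $(S,q)$ and $(S',q')$, with flows $x,x'$. If $p_i>p'_i$, then $p'_i<q'_i$, so $e_x(i)\le\delta=e_{x'}(i)$. By Lemma 3.1 there are no such nodes. If $q<q'$, the same argument applies to $\{i:p_i\ge p'_i\}$. This proves (b) and uniqueness. The second claim in (a) follows from uniqueness.

A tight component $W$ in which all nodes move would have $e_x(W)=\delta|W|$, with all its cut arcs at bounds. This is impossible, which proves (c).

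For (d), merge $N\setminus S$ into a new node $o$, whose potential is $\lambda$. On arcs between $S$ and a node $j\notin S$, substitute $q_j(\lambda)$ for $\pi_j$. Drop the arcs with no end in $S$. Give each $i\in S$ supply $\delta$, and give $o$ supply $-\delta|S|$. Finally, add an arc $i\to o$ for each $i\in S$, with map $q_i^{-1}$, lower bound $0$, and upper bound $\lceil\delta\rceil+mU+1$.

This network is feasible, and no feasible flow reaches the upper bound of an added arc. Its optimality conditions are therefore exactly $p\le q(\lambda)$ and (3). We may root it at $o$ or at any node of $S$. Coordinates outside $S$ are those of $q$. Lemma 2.3 and (b) now prove (d). Existence at a single point $q$ follows by using the track $q+\lambda\mathbf 1$. ■

A *small call* solves the network of Lemma 3.2(d) for some $|S|\le 2n/3$. Multiplying its bounds and supplies by $2n+1$ makes it integral, with bounds $M^{O(1)}$.

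**Lemma 3.3.** Suppose $q$ is in kilter with a flow $y$ such that $e_y(i)\ge-2\delta$ for all $i$. Then $G(q)$ moves at most $2n/3$ nodes, and it can be computed with at most $n$ small calls.

**Proof.** Let $\bar p=G(q)$, with flow $\bar x$ and moving set $R$. By Lemma 2.2,

$$\delta|R|=e_{\bar x}(R)\le e_y(R)=-e_y(N\setminus R)\le2\delta(n-|R|).$$

Hence $|R|\le 2n/3$.

Start with $S=\emptyset$, and maintain $S\subseteq R$. Compute $p=G_S(q)\ge\bar p$. If some flow in kilter with $p$ has all excesses at most $\delta$, then Lemma 3.1, applied to $X=\{i:p_i>\bar p_i\}$, shows that $p=\bar p$.

Otherwise, let $W$ be a minimal maximizer of $f(W)=\mu_p(W)-\delta|W|$. Since $f(W)>0$, (3) gives $W\not\subseteq S$. We claim that $W\subseteq X$.

Put $Y=W\setminus X$. Choose a flow $z$ in kilter with $p$ that attains both $\mu_p(W)$ and $\mu_p(W\cap X)$. This is possible because the sets are nested. On arcs between $Y$ and $X$, the argument of Lemma 2.2 shows that $z$ sends no more out of $Y$ than $\bar x$ does. The other arcs of the cut of $Y$ belong to the cut of $W$ and have the same end potentials under $p$ and $\bar p$. On them, $z$ sends the least possible amount. Therefore

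$$f(W)-f(W\cap X)=e_z(Y)-\delta|Y|\le e_{\bar x}(Y)-\delta|Y|\le0.$$

By minimality, $W\subseteq X\subseteq R$. Replace $S$ by $S\cup W$ and repeat. ■

Negating potentials, flows, and bounds, and replacing $g_a(s)$ by $-g_a(-s)$, gives a mirror operation. It raises potentials until all excesses are at least $-\delta$. All statements above have mirror versions.

Define tracks $Q^0,\dots,Q^L$ as follows. Put $Q^0(\lambda)=\lambda\mathbf 1$. Obtain $Q^s(\lambda)$ from $Q^{s-1}(\lambda)$ by lowering with parameter $\delta_s$ if $s$ is odd, and by raising if $s$ is even.

Each phase provides the hypothesis of Lemma 3.3 for the next, and $\delta_0\ge mU$ provides it for the first. For a given $\lambda$, all these points can therefore be computed with $nL$ small calls. Since $n\delta_L<1$, (2) shows that $Q^L(\lambda)$ is optimal.

It remains to find $\lambda$ with $Q^L_r(\lambda)=\theta$. Let $\mathrm{Locate}(s,v,\xi)$ be the task of solving $Q^s_v(\lambda)=\xi$. This is trivial for $s=0$. By symmetry, assume that phase $s$ lowers potentials. Write $q=Q^{s-1}$, and let $\lambda_S$ be the solution of $G_S(q(\lambda))_v=\xi$.

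**Lemma 3.4.** For $|S|\le2n/3$, the number $\lambda_S$ can be found with $M^{O(1)}$ small calls and $M^{O(1)}$ calls of Locate for earlier phases.

**Proof.** Build a graph $H$ with vertices $(k,i)$ for $0\le k<s$ and $i\in N$. Vertex $(k,i)$ has the value $Q^k_i(\lambda)$. The edges are:

- a path through layer $0$, with identity maps;
- a copy of $A$ in every other layer, with the maps $g_a$;
- an edge between $(k-1,i)$ and $(k,i)$, with the identity map.

By Lemma 3.2(c), the tight edges connect $H$ for every $\lambda$. We repeatedly delete edges that are not tight at $\lambda_S$.

Choose a spanning tree of the remaining edges, and let $c$ be its tree track. Its last layer $c^{s-1}$ is a track on $N$ that we can evaluate directly. One small call finds $\nu$ with $G_S(c^{s-1}(\nu))_v=\xi$.

For each vertex $(k,i)$, call Locate to find $\lambda$ with $Q^k_i(\lambda)=c^k_i(\nu)$. Compare $G_S(q(\lambda))_v$ with $\xi$. This gives the sign of $\lambda-\lambda_S$, and hence the sign of $c^k_i(\nu)-Q^k_i(\lambda_S)$.

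If a sign is zero, we have found $\lambda_S$. Otherwise, by Lemma 3.2(b), both signs occur in the last layer. Some tree edge then has ends of opposite signs. It is tight at $c(\nu)$ and its map is increasing, so it is not tight at $\lambda_S$. Delete it. There are only $O(LM)$ edges. ■

**Lemma 3.5.** $\mathrm{Locate}(s,v,\xi)$ can be performed with at most $n+1$ applications of Lemma 3.4, each followed by one computation of $Q^s$.

**Proof.** Let $\lambda^*$ be the answer and $p^*=G(q(\lambda^*))$. By Lemma 3.2(b), $\lambda_S\le\lambda^*$ for every $S$. Start with $\lambda=\lambda_\emptyset$. While $\lambda\ne\lambda^*$, let $S$ be the set moved by $G$ at $q(\lambda)$, and replace $\lambda$ by $\lambda_S$. Lemma 3.3 gives $|S|\le 2n/3$.

Put $B(\lambda)=\{i:p^*_i\le q_i(\lambda)\}$. We show that this set grows in each iteration. Since $\lambda<\lambda^*$, we have $G(q(\lambda))<p^*$, so $B(\lambda)\subseteq S\neq N$. Define

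$$\lambda'=\min_{i\notin B(\lambda)}q_i^{-1}(p^*_i).$$

Then $\lambda<\lambda'\le\lambda^*$. Let $p=G_S(q(\lambda'))$.

If $p_i>p_i^*$, then $q_i(\lambda')>p^*_i$. Thus $i\in B(\lambda)\subseteq S$, and $i$ moves at $\lambda^*$. Its excess is at most $\delta$ at $p$ and equals $\delta$ at $p^*$. Lemma 3.1 excludes such nodes, so $p\le p^*$. In particular $p_v\le\xi$, which gives $\lambda_S\ge\lambda'$. Hence $B(\lambda_S)$ properly contains $B(\lambda)$. ■

Procedure 1 calls $\mathrm{Locate}(L,r,\theta)$ and returns the corresponding point of $Q^L$. Each of the $L$ levels multiplies the work by $M^{O(1)}$. Since $2n/3+1\le5n/6$ for $n\ge6$, we have proved the following.

**Theorem 3.6.** Procedure 1 solves the problem with $M^{O(\log M)}$ steps and recursive calls. Each call has at most $5n/6$ nodes, at most $m+n$ arcs, and bounds $M^{O(1)}$. One evaluation in a called network takes $M^{O(1)}$ steps. ■

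### 3.3. The method of Procedure 2

Apply Lemma 2.5 and center the network. Let $p^*$ be its unique optimal potential with $p^*_r=\theta$. Let $\Delta$ be the square root of its largest absolute bound, rounded up. Thus $\Delta=O(M\sqrt U)$, where $U$ refers to the input of the procedure.

**The rounded network.** Replace the bounds by $\lceil l_a/\Delta\rceil$ and $\lfloor u_a/\Delta\rfloor$. The zero flow remains feasible. Apply Lemma 2.5 to this rounded network, and let $\Gamma$ be the resulting track of optimal potentials. Write $[v,\xi]$ for the point of $\Gamma$ whose coordinate $v$ equals $\xi$. One recursive call, with bounds $O(M^3\sqrt U)$, finds this point.

At any point of $\Gamma$, take an integral optimal flow of the rounded network. Multiply it by $\Delta$, and move each non-tight arc to its correct unrounded bound. No arc changes by more than $\Delta$ in this last operation. We obtain an integral flow $y$, in kilter with that point, such that

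$$|e_y(W)|\le E:=m\Delta\quad\text{for all }W.\tag{7}$$

**Boxes.** We maintain *known points* $\gamma^1<\dots<\gamma^K$ of $\Gamma$. Initially only $[r,\theta]$ is known. Put $\gamma^0=-\infty$ and $\gamma^{K+1}=+\infty$. *Box* $k$ lies between $\gamma^k$ and $\gamma^{k+1}$. In box $k$, an arc $a=i\to j$ is

- *high* if $g_a(\gamma^k_i)\ge\gamma^{k+1}_j$;
- *low* if $g_a(\gamma^{k+1}_i)\le\gamma^k_j$;
- *live* otherwise.

All arcs are live in boxes $0$ and $K$. An arc that is tight at a point of $\Gamma$ inside a box is live there, so the live arcs of each box connect $N$. Subdividing a box never makes a high or low arc live. The definitions also give the following fact.

**(F)** If $[i,\xi]$ and $[j,g_a(\xi)]$ are known, then $a$ is not live in any box between them.

A *run* of an arc is a maximal sequence of consecutive boxes in which it is not live. The arc is high throughout a run or low throughout it. Indeed, $g_a(\pi_i)-\pi_j$ is positive at both corners of a high box and negative at both corners of a low box.

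Let $y^k$ be the flow of (7) at $\gamma^k$, and put $y^0=y^1$. Then $y^k_a=u_a$ if $a$ is high in box $k$, and $y^k_a=l_a$ if it is low.

**The model network.** In each box $k$, choose a spanning tree of live arcs, with tree track $q^k$. Clip coordinate $i$ of $q^k$ to $[\gamma_i^k,\gamma_i^{k+1}]$. The clipped track goes from $\gamma^k$ to $\gamma^{k+1}$ over a parameter interval, whose finite ends are found by inverting the coordinates of $q^k$.

Translate these intervals so that they become consecutive intervals $I_k=[\tau_k,\tau_{k+1}]$, with $\tau_0=-\infty$ and $\tau_{K+1}=+\infty$. This defines continuous nondecreasing surjections $\varphi_i:\mathbb R\to\mathbb R$ with $\varphi(\tau_k)=\gamma^k$. Their values and preimages are computed by evaluations along the trees. Let $\tau$ be the breakpoint corresponding to $[r,\theta]$.

We define a relation $Z_a$ for each arc $a=i\to j$. Over its live boxes, $Z_a$ is the diagonal. For a run with parameter interval $J$, clip both coordinates of every point of the graph of $g_a$ to the rectangle $\varphi_i(J)\times\varphi_j(J)$. Call the resulting set $C_J$. Over a high run, $Z_a$ is

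$$\{(s,t)\in J\times J:\ t\ge s,\ (\varphi_i(s),\varphi_j(t))\in C_J\}.$$

Over a low run, use $t\le s$ instead.

These sets are closed under minimum and maximum, and they contain the two diagonal corners of $J\times J$. They also project onto $J$ and can be evaluated. To see this on a high run, note that $g_a(\varphi_i(s))\ge\varphi_j(s)$ for all $s\in J$. Given $s$, we can therefore choose $t\ge s$ in $J$ with $\varphi_j(t)$ equal to the clipped value of $g_a(\varphi_i(s))$. The inverse direction and low runs are symmetric.

Apply Lemma 2.6. Prescribe $\psi(\tau_k)=\tau_k$, and prescribe $h_a(\sigma)=\sigma$ at the ends $\sigma$ of the runs of $a$. Define

$$\hat g_a(s)=\begin{cases}s&\text{over live boxes},\\ \max(h_a(s),s)&\text{over high runs},\\ \min(h_a(s),s)&\text{over low runs}.\end{cases}$$

These are increasing maps, and $(\psi(s),\psi(\hat g_a(s)))\in Z_a$ for every queried $s$. For example, if $h_a(s)<s$ on a high run, then monotonicity of $\psi$ and the condition $t\ge s$ force $\psi(h_a(s))=\psi(s)$.

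The *model* has the maps $\hat g_a$ and the unrounded bounds. By construction,

$$(y^k,t\mathbf 1)\text{ is in kilter in the model for every }t\in I_k.\tag{8}$$

**Lemma 3.7.** An optimal pair $(\hat x,z)$ of the model with $z_r=\tau$ can be found with at most $n^2K$ recursive calls, each with bounds $O(M^3\sqrt U)$.

**Proof.** The model is nondegenerate, so its optimal potentials form a track. This track contains $\tau_1\mathbf 1$, where all arcs are tight. We follow it upward until coordinate $r$ equals $\tau$.

At the current point $z$, define $\kappa(i)$ by $\tau_{\kappa(i)}\le z_i<\tau_{\kappa(i)+1}$, and call $\tau_{\kappa(i)+1}$ the *ceiling* of $i$. Let $z'$ be the first later point at which a node reaches its ceiling. There are at most $nK$ such moves. For $a=i\to j$, put $y_a=y^{\kappa(i)}_a$.

We claim that $z'$ has an optimal flow $x$ with

$$|x_a-y_a|\le(n+2m)E\quad\text{for all }a.\tag{9}$$

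By compactness, it suffices to prove this at points $w$ of the track strictly between $z$ and $z'$. Each $w_i$ is then interior to $I_{\kappa(i)}$. Let $x$ be an optimal flow at $w$. Consider an arc $a$ with ends $i,j$, in either direction, and put $k=\kappa(i)$.

If $w_i\ne w_j$, choose $t\in I_k$ strictly between them. Apply Lemma 2.2 to $(x,w)$, $(y^k,t\mathbf 1)$, and $W=\{v:w_v>t\}$. Each difference on the cut increases the net outflow of $W$, and by (7) their total is at most $E$. Hence $|x_a-y^k_a|\le E$.

If $w_i=w_j$ and $a$ is not tight, then (8) gives $x_a=y^k_a$.

The remaining arcs form a set $A_0$ of tight arcs with equal end potentials. Cancel the cycles of $x-y$ in $A_0$. This keeps $x$ optimal. By (7) and the two preceding cases, the part of $x-y$ on $A_0$ has imbalance at most $(1+\deg i)E$ at node $i$. It is acyclic, so (9) follows.

Now restrict every arc to within $(n+2m)E+1$ of $y_a$. The pair $(x,z')$ is optimal for the restricted network, and the free arcs of $x$ remain free. By Lemma 2.4(a), $z'$ is its only optimal potential with any one of the coordinates of $z'$.

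For each node with a finite ceiling, solve the restricted network with that node as root and its ceiling as value. One answer is $z'$. It is the least of the answers that are optimal for the model, and Theorem 2.1 tests this. Subtracting $y$ from the restricted network gives integral bounds $O(mE)=O(M^3\sqrt U)$. ■

**Refinement.** From $(\hat x,z)$, put $p_i=\varphi_i(\psi(z_i))$. Then $p_r=\theta$. If $p$ is optimal for the unrounded network with its true maps, we return it. Otherwise, define the *witness* of $a=i\to j$ to be $(p_i,\xi_a)$, where $\xi_a=\varphi_j(\psi(\hat g_a(z_i)))$. We have

$$\hat x_a<u_a\Rightarrow p_j\ge\xi_a,\qquad \hat x_a>l_a\Rightarrow p_j\le\xi_a.\tag{10}$$

The witness either belongs to a set $C_J$, or consists of two clipped coordinates of a point $q^k(\lambda)$ for a box $k$ in which $a$ is live.

For every arc, add the known points

$$[i,p_i],\quad[j,g_a(p_i)],\quad[j,\xi_a],\quad[i,g_a^{-1}(\xi_a)].$$

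For a witness of the second kind, also add $[v,q^k_v(\lambda)]$ for all $v\in N$. Then build a new model and repeat.

**Lemma 3.8.** Procedure 2 stops within $2nm+1$ rounds.

**Proof.** Suppose the first $2nm+1$ rounds all fail. They involve finitely many numbers. Choose true optimal potentials $p^-<p^*<p^+$ so close to $p^*$ that none of these numbers lies in $[p_v^-,p_v^*)$ or $(p_v^*,p_v^+]$, for any $v$.

Call the $2n$ points $[v,p_v^\pm]$ *reference points*. They never become known points in these rounds. For each reference point, count the live arcs in its box. The sum is at most $2nm$ and never increases. We show that every failed round decreases it.

Since $p\ne p^*$ and $p_r=p_r^*$, for one choice $p^\circ\in\{p^-,p^+\}$ the set $W=\{v:p_v>p_v^\circ\}$ is nonempty and proper. Let $x^\circ$ be an optimal flow at $p^\circ$.

Some arc leaving $W$ has $\hat x_a<u_a$ and $x^\circ_a>l_a$, or some arc entering $W$ has $\hat x_a>l_a$ and $x^\circ_a<u_a$. Otherwise $\hat x$ would send at least as much out of $W$ as $x^\circ$ on every arc of the cut. Conservation would force equality, with all these arcs at bounds, contrary to nondegeneracy.

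Name the ends of this arc $i\in W$ and $j\notin W$. Let $g$ be its map from $i$ to $j$, inverting $g_a$ if necessary. Write its witness in the same order as $(P_i,P_j)$. By (1) and (10),

$$P_i>p_i^\circ,\qquad P_j<p_j^\circ\le g(p_i^\circ).\tag{11}$$

In particular, $g(P_i)>P_j$. Put

$$\alpha=[j,P_j],\quad\beta=[i,P_i],\quad T_i=[i,p_i^\circ],\quad T_j=[j,p_j^\circ].$$

Then $T_i<\beta$ and $T_j>\alpha$.

We choose a box $k$ in which the arc is live and for which $\alpha\ge\gamma^k$ and $\beta\le\gamma^{k+1}$. If the witness comes from a live box, take that box. Otherwise it was obtained by clipping a point of the true graph to a run. Since $g(P_i)>P_j$, either coordinate $i$ was raised to the lower corner of the run, or coordinate $j$ was lowered to its upper corner. Take the box just below the run in the first case, and just above it in the second. In both of these cases, $\beta\le\alpha$.

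We cannot have both $T_i<\gamma^k$ and $T_j>\gamma^{k+1}$. By (11), that would give $g(\gamma_i^k)>\gamma_j^{k+1}$, and the arc would not be live. Hence some $T\in\{T_i,T_j\}$ lies in box $k$. One of the following holds.

(i) $\alpha<T<\beta$. The witness then comes from $q^k(\lambda)$. Since $P_j<\gamma_j^{k+1}$ and $P_i>\gamma_i^k$, we have $q^k_j(\lambda)\le P_j$ and $q^k_i(\lambda)\ge P_i$. The new points $[v,q^k_v(\lambda)]$ therefore lie on both sides of $T$. Some tree arc has its two points on opposite sides. By (F), it is not live in the new box of $T$.

(ii) $T=T_i<\alpha$. By (11), $[i,g^{-1}(P_j)]<T<[j,P_j]$. By (F), the chosen arc is not live in the new box of $T$.

(iii) $T=T_j>\beta$. By (11), $[i,P_i]<T<[j,g(P_i)]$, and (F) applies again.

In each case the arc was live in box $k$. The sum decreases in all $2nm+1$ rounds, which is impossible. ■

Each round adds at most $m(n+4)$ points, so $K=M^{O(1)}$. This proves the following.

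**Theorem 3.9.** Procedure 2 solves the problem with $M^{O(1)}$ recursive calls on the same graph, each with bounds $O(M^3\sqrt U)$, and $M^{O(1)}$ further steps and model evaluations. One evaluation in a called network takes $M^{O(1)}+O(\log T)$ steps, where $T$ is the number of evaluations in the round. ■

### 3.4. Running time and consequences

We use the following theorem of Frank and Tardos [18]. Given $w\in\mathbb Q^d$ and a positive integer $\nu$, one can find an integral $\bar w$ with $\|\bar w\|_\infty\le2^{4d^3}\nu^{d(d+2)}$ such that $w\cdot z$ and $\bar w\cdot z$ have the same sign for every integral $z$ with $\|z\|_1<\nu$. The number of arithmetic operations is polynomial in $d$ and $\log\nu$.

**Theorem 3.10.** Consider a network with $n\ge2$ nodes, $m\ge n$ arcs, rational bounds and supplies, and curves as in Section 2.2, given by evaluations. For any $r$ and $\theta$, a deterministic algorithm either reports that no feasible flow exists or finds an optimal pair with $\pi_r=\theta$. It takes $m^{O(\log m\log n)}$ steps. The value $\theta$ and the values returned by the curves are used only in evaluations and comparisons.

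**Proof.** Test feasibility by a maximum flow computation. If the graph is disconnected, join its components by arcs with zero bounds.

First suppose that the network is strict. Apply the Frank–Tardos theorem to $(l,u,b)$ with $\nu=m+n+1$. By Theorem 2.1, this preserves feasibility and the set of optimal potentials. The network is now integral, with $\log U=M^{O(1)}$. Run Algorithm 1, and then compute a flow for the original bounds by Theorem 2.1.

Let $cM^3\sqrt U$ be the bound in Theorem 3.9, and set $U_0=(cM^3)^4$. If $U>U_0$, Procedure 2 reduces $U$ to at most $U^{3/4}$. Hence it occurs at most $O(\log M)$ times consecutively along a branch of the recursion. Procedure 1 occurs $O(\log n)$ times along a branch and adds at most $\sum_{k\ge0}(5/6)^kn=6n$ arcs in total.

Each level of Procedure 2 multiplies the work by $M^{O(1)}$. This includes the term $O(\log T)$, since the logarithm of the bound being proved is $O(\log^3M)$. Each level of Procedure 1 multiplies the work by $M^{O(\log M)}$. The total is $M^{O(\log M\log n)}$.

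For general curves, apply Lemma 2.6 with $Z_a=C_a$ and $\psi(0)=\theta$. Run the strict algorithm on the maps $h_a$ with root value $0$, obtaining $(x,z)$. Query $h_a(z_i)$ for every arc $a=i\to j$, and put $\pi_i=\psi(z_i)$. Since $\psi$ is nondecreasing, Lemma 2.6(b) gives (1). In this simulation, the values of $\psi$ are only evaluated and compared. ■

In the model of [7], arcs have no upper bounds. An equilibrium is a feasible nonnegative flow with prices satisfying $p_i\ge G_{ij}(p_j)$, with equality on arcs that carry flow.

**Corollary 3.11.** Suppose that the $G_{ij}$ are increasing maps that can be evaluated in both directions, and that the supplies are rational and admit a feasible flow. Suppose also, as in [7], that the composition of the $G_{ij}$ around every directed cycle is everywhere smaller than its argument. Then an exact equilibrium can be found in $n^{O(\log^2n)}$ steps.

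**Proof.** Use $\pi=-p$, $g_{ij}(s)=-G_{ij}^{-1}(-s)$, $l=0$, and $u=1+\sum_i|b_i|$. In an optimal pair, arcs with positive flow satisfy $p_i\le G_{ij}(p_j)$. By the cycle assumption they contain no directed cycle, so no upper bound is reached. Conditions (1) then give an equilibrium. ■

In a Demange–Gale market, each buyer takes at most one item. Buyer $i$ gets utility $V_{ij}(p_j)$ from item $j$ at price $p_j\ge0$, and utility $0$ from taking nothing. In an equilibrium, each buyer gets a best choice and unsold items have price zero.

**Corollary 3.12.** Suppose that each $V_{ij}$ is a decreasing bijection of $\mathbb R$ that can be evaluated in both directions. With $n$ buyers and items in total, the exact minimum equilibrium prices and a corresponding assignment can be found in $n^{O(\log^2n)}$ steps.

**Proof.** Give buyers supply $1$ and items supply $-1$. Balance the supplies at a root with potential $0$. Add arcs from each buyer $i$ to each item $j$, with map $(-V_{ij})^{-1}$. Add arcs from buyers to the root and from the root to items, with identity maps. All bounds are $0$ and $2$. Integral optimal pairs are exactly the equilibria: item potentials are prices, and buyer potentials are negated utilities.

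Decrease every non-root supply by $\eta=1/(n+1)$, and compensate at the root. The network remains feasible, using only the root arcs. Let $\pi$ be its solution from Theorem 3.10. By (2), $\pi$ is optimal for the original supplies.

Let $\pi'$ be another optimal potential for those supplies, with $\pi'_r=0$. For $W=\{v:\pi_v>\pi'_v\}$, Lemma 2.2 gives $b(W)-\eta|W|\ge b(W)$. Hence $W=\emptyset$, and $\pi$ gives the minimum prices. Theorem 2.1 supplies the assignment. ■

## 4. Conclusion

The kilter conditions can be solved exactly in $m^{O(\log m\log n)}$ steps when the costs are replaced by arbitrary unbounded monotone curves that can be evaluated in both directions. The method needs no objective function, slopes, or bounds on numerical precision. It combines a scaling scheme whose phases move at most two thirds of the nodes with a square-root reduction of the arc bounds. The bound is quasi-polynomial, and it remains open whether polynomially many evaluations suffice, even for matching markets.
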